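# Combining the Steps of an Adaptive Importance Sampler: the Sharp Constant at High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive importance sampling produces $K$ estimates of one integral, with unequal and unknown variances. Owen and Zhou showed that if the variances decay like $k^{-r}$ with $0\le r\le1$, then weights proportional to $\sqrt k$ are within a factor $9/8$ of optimal. We find how far this factor can be lowered by arbitrary functions of the sampled importance ratios. We measure accuracy by the $1-\delta$ quantile of squared error, as $\delta\to0$ with $\log(1/\delta)$ small compared to the sample size. We assume that the variance model bounds the conditional variances, and assume nothing about higher moments. The best factor valid for all $K$ is an explicit constant between $1.086$ and $1.092$. An empirical likelihood rule attains it, while for large $K$ fixed weights lose more than $1.115$ even on normal data. For fixed $K$ we find the best factor for every family of variance patterns.

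## 1 Introduction

An adaptive importance sampler estimates

$$I=\int_{(0,1)^d}f(x)\,dx \tag{1}$$

in $K$ steps. Each step draws $n$ points from a density fitted to the earlier data, and yields an estimate $\hat I_k$. The best linear combination weights the $\hat I_k$ inversely to their variances, which are unknown.

Owen & Zhou (1999) proposed weights proportional to $\sqrt k$. Their Theorem 4 shows that this raises the variance by a factor of at most $9/8$ when the variances are proportional to $k^{-r}$ for some $r\in[0,1]$. They advise against estimating the weights, because a step that misses a spike in $f$ looks more accurate than it is.

This leaves open whether the data can be used safely to learn the variance pattern. We show that they can, in part. As $K$ grows, the smallest possible loss tends to a constant $\rho^*\doteq1.09$. This is less than the loss of any fixed weights, but it is not $1$.

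Our formulation differs from that of Owen & Zhou (1999) in two ways. First, we replace variance by a high quantile of the squared error. For fixed weights and normal errors the two criteria give the same ratios. Second, we require the variance model to hold conditionally on the past, though only as an upper bound. The rules we consider may be biased, may depend on the confidence level, and may use the $nK$ importance ratios in any way.

Section 2 describes related work. Section 3 defines the criterion and states the main results. Section 4 constructs an asymptotically optimal rule, with a finite sample bound that also holds under sample dependent stopping. Section 5 proves the matching lower bound. Section 6 treats some other variance patterns, and Section 7 discusses limitations. The Appendix evaluates the constant for power laws.

## 2 Literature survey

### 2.1 Combining the steps

Weights based on estimated variances are used by Lepage (1978), Douc, Guillin, Marin & Robert (2007) and Delyon & Portier (2018). Owen & Zhou (2020) prove that the square root is the best power of $k$ for each $K\ge2$. They ask for minimax weights under other sets of variance patterns.

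Tsao & Wu (2006) apply empirical likelihood (Owen 1988) to a common mean with unequal variances. Finite sample bounds for that problem appear in Devroye, Lattanzi, Lugosi & Zhivotovskiy (2023), Compton & Valiant (2024) and Han, Shetty & Shkrob (2026). Those bounds assume symmetric or normal errors, whereas the importance ratios of a spiky integrand can be extremely skewed.

### 2.2 Estimating a mean from two moments

For $n$ independent and identically distributed observations of known variance $\sigma^2$, Catoni (2012) attains squared error $(2+o(1))\sigma^2\log(1/\delta)/n$ with probability $1-\delta$. The constant $2$ is optimal. Lee & Valiant (2022) attain it without knowing $\sigma^2$, and theirs is the closest earlier result to ours. Wang & Ramdas (2023) treat martingales with known variance bounds. With only two moments, estimators of this accuracy must in general depend on $\delta$ (Devroye, Lerasle, Lugosi & Oliveira 2016).

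Thus an unknown scale costs nothing asymptotically. We compute the cost of an unknown pattern.

Our proofs are self-contained, but several ideas in them are borrowed. The reduction of estimation to pairs of hypotheses follows Birgé (1983) and Donoho & Liu (1991), and the intersection of intervals follows Lepski (1990). Puhalskii & Spokoiny (1998) express minimax large deviation risks through the information number of Chernoff (1952). Kitamura & Otsu (2005) use empirical likelihood to attain such risks. Lemma 1 adapts a mixture argument of Agrawal, Juneja & Koolen (2021), whose bound has a factor polynomial in $n$. Lemma 2 extends the pair of quadratics $1\pm x+x^2/2$ used by Catoni (2012). That two point distributions minimize Hellinger and related divergences, given means and variances, is due to Nishiyama (2020, 2021).

## 3 Inefficiency of a combination rule

### 3.1 Sampling model

Step $k$ produces ratios $Y_{ki}=f(X_{ki})/p_k(X_{ki})$, $i=1,\dots,n$, whose average is $\hat I_k$. A *pattern* is a vector $v\in(0,\infty)^K$. We say that the sampler *obeys* $v$ if, almost surely,

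$$E(Y_{ki}\mid\text{past})=I,\qquad \mathrm{Var}(Y_{ki}\mid\text{past})\le v_k, \tag{2}$$

where the past is everything sampled before $Y_{ki}$. Our upper bounds use only (2), so each $Y_{ki}$ may be any conditionally unbiased estimate. A *rule* is a measurable, possibly randomized, function $T$ of the $Y_{ki}$.

An oracle who knows $v$ can guarantee variance at most $b(v)/n$, where

$$b(v)=\Bigl(\sum_{k=1}^K v_k^{-1}\Bigr)^{-1}.$$

We know only that $v$ belongs to a nonempty family $\mathcal V$. The family behind the square root rule is

$$\mathcal P_K=\{(\sigma^2k^{-r})_{k=1}^K:\ \sigma>0,\ 0\le r\le1\}.$$

### 3.2 Criterion

Let $L=\log(1/\delta)$. A rule has inefficiency at most $R$ if

$$P\Bigl((T-I)^2>R\,\frac{2L\,b(v)}{n}\Bigr)\le\delta \tag{3}$$

for every $I$, every $v\in\mathcal V$ and every sampler obeying $v$. Let $R(\mathcal V,n,\delta)$ be the infimum of such $R$ over all rules.

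As a reference point, restrict (3) to independent normal data and fixed weights $\omega_k$ summing to $1$. As $\delta\to0$, the inefficiency at rate $r$ tends to the variance ratio $A_r=(\sum_k\omega_k^2k^{-r})(\sum_kk^r)$. For the square root rule its supremum over $K$ and $r$ is $9/8$. For any weights, the Cauchy–Schwarz inequality gives

$$\max(A_0,A_1)\ge\frac{2A_0+A_1}{3}\ge\Bigl[\frac1K\sum_{k=1}^K\Bigl(\frac23+\frac{K+1}{6k}\Bigr)^{-1}\Bigr]^{-1}. \tag{4}$$

As $K\to\infty$ the right side tends to $8/(12-3\log5)>1.115$.

### 3.3 The best constant

For $0\le\theta\le1$ and positive $u\ne u'$, put

$$\phi_\theta(u,u')=\frac{\theta u+(1-\theta)u'-u^\theta u'^{\,1-\theta}}{(u-u')^2},$$

with the limiting value $\phi_\theta(u,u)=\theta(1-\theta)/(2u)$. This function is concave in $\theta$, and

$$\phi_{1/2}(u,u')=\frac1{2(\sqrt u+\sqrt{u'})^2}. \tag{5}$$

If $0<\theta<1$ and $B\sim\mathrm{Beta}(1-\theta,\theta)$, then

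$$\phi_\theta(u,u')=E\Bigl(\frac{B(1-B)}{Bu+(1-B)u'}\Bigr). \tag{6}$$

To obtain (6), subtract the beta integral $u^\theta u'^{\,1-\theta}=E\bigl(uu'/(Bu+(1-B)u')\bigr)$ from $\theta u+(1-\theta)u'=E((1-B)u+Bu')$.

By (6), $\phi_\theta$ is nonincreasing in each argument, homogeneous of degree $-1$, and at most $1/\max(u,u')$. Define

$$C(v,w)=\max_{0\le\theta\le1}\sum_{k=1}^K\phi_\theta(v_k,w_k).$$

The maximum occurs in $(0,1)$, and $C$ is symmetric and continuous. Finally let

$$\rho(\mathcal V)=\sup_{v,w\in\mathcal V}\ \frac1{2\,C(v,w)\bigl(\sqrt{b(v)}+\sqrt{b(w)}\bigr)^2}. \tag{7}$$

Taking $w=v$ shows that $\rho(\mathcal V)\ge1$.

**Theorem 1** *Fix $K$ and a nonempty family $\mathcal V\subset(0,\infty)^K$. If $L\to\infty$ and $L/n\to0$, then*

$$R(\mathcal V,n,\delta)\to\rho(\mathcal V)\in[1,\infty].$$

*The same limit holds if (3) is required only for nonadaptive importance samplers of positive integrands.*

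**Proof:** The upper bound is in Section 4 and the lower bound is in Section 5. $\square$

For power laws, define $\rho^*$ by

$$\frac1{\rho^*}=\inf_{s>0}\max_{0\le\theta\le1}\Psi(s,\theta),\qquad \Psi(s,\theta)=2(1+s)^2\int_0^1\phi_\theta\Bigl(1,\frac{s^2}{2u}\Bigr)du. \tag{8}$$

**Theorem 2** *In the notation above,*

$$\sup_{1\le K<\infty}\rho(\mathcal P_K)=\lim_{K\to\infty}\rho(\mathcal P_K)=\rho^*,\qquad 1.086<\rho^*<1.092. \tag{9}$$

*Moreover, if $K\to\infty$, $L\to\infty$ and $L/(nK)\to0$, with $n\ge1$ otherwise arbitrary, then $R(\mathcal P_K,n,\delta)\to\rho^*$.*

**Proof:** See the Appendix. $\square$

By Theorem 2, about three tenths of the square root rule's excess of $1/8$ can be removed, and the rest cannot. By (4), for large $K$ the optimal rule has a better guarantee over all samplers than any fixed weights have over normal ones.

## 4 An empirical likelihood rule

### 4.1 The rule

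Let $\mathcal E$ be the ellipse $\{(\alpha,\beta):\alpha^2\le4\beta(1-\beta)\}$. For a trial mean $\mu$ and variance $u>0$, put $Z_i=(Y_{ki}-\mu)/\sqrt u$ and

$$\Lambda_k(\mu,u)=\max_{(\alpha,\beta)\in\mathcal E}\ \prod_{i=1}^n\bigl(1+\alpha Z_i+\beta(Z_i^2-1)\bigr). \tag{10}$$

Equivalently, $\Lambda_k$ is the maximum of $\prod_iQ(Y_{ki})$ over all nonnegative polynomials $Q$ of degree at most two that have expectation $1$ under mean $\mu$ and variance $u$. It is continuous in $\mu$, $u$ and the data, and $\Lambda_k\ge1$. It is the dual form of a reciprocal empirical likelihood ratio, with mass allowed off the sample.

Algorithm 1 retains the pairs $(\mu,v)$ that the data do not contradict. It surrounds each $\mu$ by an interval whose width is proportional to the oracle's error under $v$. We will show that any two of these intervals meet.

> **EL-Combine:**
>
> **Given:** the $Y_{ki}$, $\mathcal V$, $\delta$, $0<\epsilon\le1/2$, and a finite $\rho\ge\rho(\mathcal V)$
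>
> Set $L_\epsilon=\bigl(L+K\log(43\,\epsilon^{-7/2})\bigr)/(1-\epsilon)$
>
> Set $h(v)=\bigl(2\rho(1+2\epsilon)L_\epsilon\,b(v)/n\bigr)^{1/2}$
>
> Retain $(\mu,v)\in\mathbb R\times\mathcal V$ if $\sum_k\log\Lambda_k(\mu,(1+\epsilon)v_k)<L_\epsilon$
>
> **Deliver:** $T=\inf\{\mu+h(v):(\mu,v)\text{ retained}\}$, or $T=0$ if this is not finite

Algorithm 1: A rule for combining $K$ steps whose variance pattern lies in $\mathcal V$.

The infimum is upper semicontinuous in the data, so $T$ is measurable.

**Theorem 3** *Suppose that $n\ge16\rho L_\epsilon/\epsilon$. For every $v\in\mathcal V$ and every sampler obeying $v$, Algorithm 1 satisfies*

$$P(|T-I|>h(v))\le\delta.$$

In the limit of Theorem 1, with $\epsilon$ fixed, the condition on $n$ eventually holds and $L_\epsilon/L\to1/(1-\epsilon)$. Letting $\epsilon\to0$ afterwards gives $\limsup R(\mathcal V,n,\delta)\le\rho(\mathcal V)$.

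### 4.2 Proof of Theorem 3

The first lemma shows that the truth is usually retained. Inflating the variance by $1+\epsilon$ makes the bound independent of $n$.

**Lemma 1** *If the sampler obeys $v$, then*

$$E\bigl(\Lambda_k(I,(1+\epsilon)v_k)^{1-\epsilon}\mid\text{steps before }k\bigr)\le43\,\epsilon^{-7/2}.$$

**Proof:** All expectations are conditional on the earlier steps. Write $\Pi(\xi)$ for the product in (10), where $\xi=(\alpha,\beta)$. Given its past, $Z_i$ has mean $0$ and second moment at most $1/(1+\epsilon)\le1-\epsilon/2$. The factors are nonnegative, so successive conditioning gives $E\,\Pi(\xi)\le e^{-n\epsilon\beta/2}$. Since $|\alpha|\le2\sqrt\beta$ on $\mathcal E$,

$$E\int_{\mathcal E}\Pi(\xi)\,d\xi\le\int_0^\infty4\sqrt\beta\,e^{-n\epsilon\beta/2}d\beta=2\sqrt\pi\Bigl(\frac2{n\epsilon}\Bigr)^{3/2}. \tag{11}$$

The set $S=\{0\le\beta\le1/(2n),\ \alpha^2\le\beta\}$ lies in $\mathcal E$ and has area $\frac43(2n)^{-3/2}$. On $S$, for every real $z$,

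$$(1-\beta+\beta z^2)^2-\alpha^2z^2\ge(1-\beta)^2.$$

Therefore $\Pi(\alpha,\beta)\Pi(-\alpha,\beta)\ge(1-\beta)^{2n}\ge1/4$, and so $\Pi(\alpha,\beta)^\epsilon+\Pi(-\alpha,\beta)^\epsilon\ge1$. It follows that $\int_S\Pi^\epsilon\ge\frac23(2n)^{-3/2}$.

Let $\hat\xi$ attain the maximum in (10). Each factor is affine in $\xi$, so the inequality of arithmetic and geometric means gives

$$\Pi((1-\epsilon)\hat\xi+\epsilon\xi)\ge\Lambda_k^{1-\epsilon}\,\Pi(\xi)^\epsilon .$$

The map $\xi\mapsto(1-\epsilon)\hat\xi+\epsilon\xi$ takes $S$ into $\mathcal E$ and has Jacobian $\epsilon^2$. Hence

$$\int_{\mathcal E}\Pi(\xi)\,d\xi\ge\tfrac23\,\epsilon^2(2n)^{-3/2}\Lambda_k^{1-\epsilon}.$$

Combine this with (11), and note that $24\sqrt\pi<43$. $\square$

The next two lemmas show that no data set can support two distant means.

**Lemma 2** *For $0<\theta<1$ and positive $\kappa\ne1$, let*

$$c_0=\frac{\kappa-\kappa^{1-\theta}}{\theta(\kappa-1)},\qquad c_1=\frac{\kappa^{1-\theta}-1}{(1-\theta)(\kappa-1)},$$

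*and define*

$$\begin{aligned}Q_0(x)&=(1-x)^2+2c_0x(1-x)+\kappa^{1-\theta}x^2,\\ Q_1(x)&=(1-x)^2+2c_1x(1-x)+\kappa^{-\theta}x^2.\end{aligned}$$

*Then $Q_0$ and $Q_1$ are positive, and $Q_0(x)^\theta Q_1(x)^{1-\theta}\ge1$ for all real $x$.*

**Proof:** With $\kappa=e^{2t}$,

$$c_0=e^{(1-\theta)t}\,\frac{\sinh\theta t}{\theta\sinh t},\qquad c_1=e^{-\theta t}\,\frac{\sinh((1-\theta)t)}{(1-\theta)\sinh t}.$$

Both fractions lie in $(0,1)$, so $c_0^2<\kappa^{1-\theta}$ and $c_1^2<\kappa^{-\theta}$. Thus $Q_0$ and $Q_1$ are positive definite forms in $(1-x,x)$. They are positive and have positive leading coefficients.

Let $F=\theta\log Q_0+(1-\theta)\log Q_1$. Then $F(0)=F(1)=0$. The identities

$$\theta c_0+(1-\theta)c_1=1,\qquad\theta c_0+(1-\theta)\kappa c_1=\kappa^{1-\theta} \tag{12}$$

give $F'(0)=F'(1)=0$. By Rolle's theorem $F'$ has a third zero in $(0,1)$. Since $Q_0Q_1F'$ is a cubic with positive leading coefficient, the signs of $F'$ from left to right are $-,+,-,+$. So $0$ and $1$ are the global minimizers of $F$. $\square$

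**Lemma 3** *For any data, any $0<\theta<1$, any $u,u'>0$ and $\Delta=\mu'-\mu$,*

$$\theta\log\Lambda_k(\mu,u)+(1-\theta)\log\Lambda_k(\mu',u')\ge n\Delta^2\phi_\theta(u,u'+\Delta^2). \tag{13}$$

*The right side is nondecreasing in $|\Delta|$.*

**Proof:** Put $\kappa=(u'+\Delta^2)/u$. By continuity we may suppose that $\kappa\ne1$. Let

$$x(y)=\frac{\Delta(y-\mu)}{u(\kappa-1)},\qquad\nu=\frac{\Delta^2}{u(\kappa-1)^2}.$$

If $y$ has mean $\mu$ and variance $u$, the first two moments of $x$ are $0$ and $\nu$. Then $Q_0(x)$ has expectation

$$m_0=1+\nu(1-2c_0+\kappa^{1-\theta}).$$

If $y$ has mean $\mu'$ and variance $u'$, those moments are $\nu(\kappa-1)$ and $\nu\kappa$. Then $Q_1(x)$ has expectation

$$m_1=1+\nu(2-2c_1-\kappa+\kappa^{1-\theta}).$$

By (12),

$$\theta m_0+(1-\theta)m_1=1-\nu\bigl(\theta+(1-\theta)\kappa-\kappa^{1-\theta}\bigr)=1-\Delta^2\phi_\theta(u,u'+\Delta^2).$$

Use $Q_0(x(y))/m_0$ in the maximum defining $\Lambda_k(\mu,u)$, and $Q_1(x(y))/m_1$ in that defining $\Lambda_k(\mu',u')$. By Lemma 2 the left side of (13) is at least $-n(\theta\log m_0+(1-\theta)\log m_1)$. Now $\log m\le m-1$ gives (13).

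For $\Delta\ne0$ the right side of (13) equals $n\phi_\theta(u/\Delta^2,1+u'/\Delta^2)$, which proves the last claim. $\square$

**Proof of Theorem 3:** We first show that any two retained pairs $(\mu,v)$ and $(\mu',w)$ satisfy

$$|\mu-\mu'|\le h(v)+h(w). \tag{14}$$

Label them so that $b(v)\le b(w)$, and put $\Delta_0=h(v)+h(w)$. The condition on $n$ gives

$$\Delta_0^2\le4h(w)^2\le\epsilon\,b(w)\le\epsilon w_k$$

for every $k$. Suppose that $|\mu-\mu'|>\Delta_0$, and let $\theta$ attain $C(v,w)$. Sum (13) over $k$ and use its monotonicity. Because both pairs are retained,

$$\begin{aligned}L_\epsilon&>n\Delta_0^2\sum_k\phi_\theta\bigl((1+\epsilon)v_k,(1+\epsilon)w_k+\Delta_0^2\bigr)\\&\ge\frac{n\Delta_0^2\,C(v,w)}{1+2\epsilon}\\&=2\rho L_\epsilon\,C(v,w)\bigl(\sqrt{b(v)}+\sqrt{b(w)}\bigr)^2\ \ge\ L_\epsilon.\end{aligned}$$

This contradiction proves (14).

Now let the sampler obey $v$. By Lemma 1 and Markov's inequality, $(I,v)$ fails to be retained with probability at most

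$$(43\,\epsilon^{-7/2})^Ke^{-(1-\epsilon)L_\epsilon}=\delta.$$

When it is retained, $T\le I+h(v)$ by definition, and $T\ge I-h(v)$ by (14). $\square$

### 4.3 Sample dependent stopping

Owen & Zhou (1999, Section 4.5) show that letting the data decide when to stop can badly bias a weighted average. The bound in Theorem 3 is unaffected by stopping before step $K$.

Let $\mathcal V_j$ contain the first $j$ coordinates of the patterns in $\mathcal V$. Suppose that $\max_j\rho(\mathcal V_j)\le\rho<\infty$ and $n\ge16\rho L_\epsilon/\epsilon$. Compute $T_j$ from the first $j$ steps, keeping the value of $L_\epsilon$ for $K$ steps.

Since every $\Lambda_k\ge1$, a pair retained after $K$ steps is retained after every earlier step. So, with probability at least $1-\delta$,

$$(T_j-I)^2\le\frac{2\rho(1+2\epsilon)L_\epsilon\,b(v_1,\dots,v_j)}{n}\qquad\text{for all }j\le K.$$

For power laws, Theorem 2 allows $\rho=\rho^*$.

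## 5 Lower bound

In the samplers below, each step sees a constant background and occasionally hits a spike. We find numbers of hits that are about equally likely under two different values of $I$.

Fix $0<R<\rho(\mathcal V)$. By (7) there are $v,w\in\mathcal V$ and a number $c$ with

$$2R\bigl(\sqrt{b(v)}+\sqrt{b(w)}\bigr)^2<c<1/C(v,w). \tag{15}$$

Decrease the entries of $w$ slightly, to get $w'$ with $w'_k\ne v_k$ for all $k$ and $c\,C(v,w')<1$. Put

$$\Delta=\sqrt{\frac{cL}n},\qquad J_k=\frac{w'_k-v_k}\Delta,\qquad\lambda_k=\frac{c\,v_k}{(w'_k-v_k)^2},\qquad\lambda'_k=\frac{c\,w'_k}{(w'_k-v_k)^2}.$$

Let

$$Y_{ki}=I_0+J_k(\xi_{ki}-L\lambda_k/n),$$

where the $\xi_{ki}$ are independent Bernoulli variables. Their means are $L\lambda_k/n$ for the first sampler and $L\lambda'_k/n$ for the second. These are eventually below $1$, because $L/n\to0$.

The first sampler has $I=I_0$ and variances at most $J_k^2L\lambda_k/n=v_k$. The second has $I=I_0+\Delta$ and variances at most $w'_k\le w_k$.

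Both are ordinary importance samplers once $I_0$ is large enough to make all values positive. Indeed, suppose that $Y$ takes values $y_0,y_1>0$ with probabilities $q_0,q_1$, and that $f>0$ has integral $E(Y)$. Split the cube into sets $D_0,D_1$ with $\int_{D_j}f=q_jy_j$, and let $p=f/y_j$ on $D_j$. Then $p$ is a density, and $f(X)/p(X)$ is distributed as $Y$ when $X\sim p$.

Let $\theta\in(0,1)$ maximize

$$\sum_k\bigl(\theta\lambda_k+(1-\theta)\lambda'_k-\lambda_k^\theta\lambda_k'^{\,1-\theta}\bigr)=c\sum_k\phi_\theta(v_k,w'_k),$$

and put $\gamma_k=\lambda_k^\theta\lambda_k'^{\,1-\theta}$. The derivative in $\theta$ vanishes, so

$$\sum_k\gamma_k\log(\lambda_k/\lambda'_k)=\sum_k(\lambda_k-\lambda'_k). \tag{16}$$

Let $G$ be the event that $\sum_i\xi_{ki}=\lfloor L\gamma_k\rfloor$ for every $k$. For fixed $\lambda,\gamma>0$ and $j=\lfloor L\gamma\rfloor$, Stirling's formula gives

$$\begin{aligned}P\bigl(\mathrm{Bin}(n,L\lambda/n)=j\bigr)&\ge\Bigl(1-\frac jn\Bigr)^j\frac{(L\lambda)^j}{j!}\Bigl(1-\frac{L\lambda}n\Bigr)^n\\&=\exp\Bigl(-L\bigl(\gamma\log(\gamma/\lambda)-\gamma+\lambda+o(1)\bigr)\Bigr).\end{aligned}$$

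By (16),

$$\sum_k\Bigl(\gamma_k\log\frac{\gamma_k}{\lambda_k}-\gamma_k+\lambda_k\Bigr)=\sum_k\Bigl(\gamma_k\log\frac{\gamma_k}{\lambda'_k}-\gamma_k+\lambda'_k\Bigr)=c\,C(v,w')<1.$$

Therefore, eventually, $P(G)>2\delta$ under both samplers.

Given $G$, the hits are placed uniformly within each step. So any rule $T$ has the same conditional distribution under both samplers. By (15), the intervals that (3) allows around $I_0$ and $I_0+\Delta$ are disjoint, and $T$ misses one of them with conditional probability at least $1/2$. Then (3) fails for the corresponding sampler.

Hence $\liminf R(\mathcal V,n,\delta)\ge R$, which completes the proof of Theorem 1. $\square$

## 6 Examples

### 6.1 Unknown scale and unknown shape

If all patterns in $\mathcal V$ are proportional, then (5) gives $\rho(\mathcal V)=1$. With $K=1$ this recovers the constant of Lee & Valiant (2022), and extends it to dependent observations obeying (2).

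Among families closed under rescaling, there are no other cases with $\rho(\mathcal V)=1$. Suppose that $v,w\in\mathcal V$ are not proportional. At $\theta=1/2$, the derivative of $\phi_\theta(u,u')$ has the sign of $u-u'$, because the logarithmic mean exceeds the geometric mean. By continuity we can rescale $w$ so that the derivative of $\sum_k\phi_\theta(v_k,w_k)$ vanishes at $1/2$. Then concavity in $\theta$ and the strict reverse Minkowski inequality give

$$2C(v,w)=\sum_k(\sqrt{v_k}+\sqrt{w_k})^{-2}<\bigl(\sqrt{b(v)}+\sqrt{b(w)}\bigr)^{-2}.$$

Thus $\rho(\mathcal V)>1$.

### 6.2 Failed steps

A poorly fitted density can give one step an enormous variance. Let $1\le m<K/2$, and let $\mathcal V$ contain the patterns in which all but at most $m$ entries equal the smallest one. Every choice of fixed weights has an unbounded variance ratio on this family.

Take two such patterns, with smallest entries $\sigma^2$ and $\tau^2$. They share at least $K-2m$ good steps, so $2C(v,w)\ge(K-2m)/(\sigma+\tau)^2$. Also $b(v)\ge\sigma^2/K$ and $b(w)\ge\tau^2/K$. Hence

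$$\rho(\mathcal V)\le\frac K{K-2m}.$$

### 6.3 Arbitrary improvement

Let $\mathcal V$ contain all nonincreasing patterns. Then

$$K/2\le\rho(\mathcal V)\le K.$$

The upper bound follows from $C(v,w)\ge\phi_{1/2}(v_K,w_K)$ and $b(v)\ge v_K/K$. For the lower bound, take $v=(1,\dots,1)$ and $w=(M,\dots,M,1/M)$. Then $C(v,w)\le1+(K-1)/M$, $b(v)=1/K$ and $b(w)\le1/M$. Let $M\to\infty$.

If $K\ge2$ and all patterns are allowed, then $\rho(\mathcal V)=\infty$. To see this, take $v=(1,M,\dots,M)$ and $w=(M,\dots,M,1)$, for which $C(v,w)\le K/M$ and $b(v),b(w)\le1$. So without a variance model, no rule stays within a constant factor of the oracle.

## 7 Discussion

We have found the asymptotic cost, at high confidence, of not knowing the variance pattern of an adaptive importance sampler. Under conditional power law bounds it is about $1.09$, compared with the variance ratio $1.125$ of the square root rule. The caution of Owen & Zhou (1999) about estimated weights is thus largely justified for steady improvement. When a few steps may fail badly, the gain from using the data is unbounded.

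Algorithm 1 was designed to establish the constant. Its lower order terms are large, and we do not claim that it beats the square root rule at ordinary confidence levels. We have not studied its computational cost. Its error bound involves the unknown pattern, so it does not supply an error estimate.

The lower bound applies to functions of the ratios $Y_{ki}$. Methods that evaluate each density at the points of other steps, such as that of Cornuet, Marin, Mira & Robert (2012), use more information and are not covered by it.

## Appendix: Proof of Theorem 2

We first reduce to the rates $0$ and $1$, and compare sums with the integral in (8). Then we bound $\rho^*$ numerically, and finally let $K$ grow.

**The extreme rates are worst.** Let $\pi^r$ be the distribution on $\{1,\dots,K\}$ with $\pi^r_k\propto k^r$. After relabeling and a common rescaling, two patterns in $\mathcal P_K$ take the form $v_k=1/\pi^r_k$ and $w_k=s^2/\pi^{r'}_k$, with $r\le r'$ and $s>0$. Here $b(v)=1$ and $b(w)=s^2$.

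Equation (6) and the identity

$$\frac1{1/x+1/y}=\int_0^\infty\min(x,zy)\,\frac{2\,dz}{(1+z)^3}$$

show that, for fixed $s$ and $\theta$, the function $\phi_\theta(1/x,s^2/y)$ is a nonnegative mixture of the functions $\min(x,zy)$.

Because $\pi^{r'}_k/\pi^r_k$ is nondecreasing in $k$,

$$\sum_k\min(\pi^r_k,z\pi^{r'}_k)=\min_{0\le j\le K}\Bigl(\sum_{k>j}\pi^r_k+z\sum_{k\le j}\pi^{r'}_k\Bigr).$$

The distributions $\pi^r$ increase stochastically with $r$. So this expression is smallest at $r=0$ and $r'=1$, for every $z$. By homogeneity,

$$\frac1{\rho(\mathcal P_K)}=\inf_{s>0}\max_\theta\ \frac{2(1+s)^2}K\sum_{k=1}^K\psi\Bigl(\frac k{K+1}\Bigr),\qquad\psi(u)=\phi_\theta\Bigl(1,\frac{s^2}{2u}\Bigr). \tag{17}$$

**Sums and integrals.** By (6), $\psi$ is concave and nondecreasing, with values in $[0,1]$. The $k$th order statistic of $K$ uniform variables has mean $k/(K+1)$. Jensen's inequality therefore gives

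$$\frac1K\sum_k\psi\Bigl(\frac k{K+1}\Bigr)\ge\int_0^1\psi(u)\,du,$$

and so $\rho(\mathcal P_K)\le\rho^*$. The two sides differ by at most $1/K$, uniformly in $\theta$, because the left side is a Riemann sum of a monotone function. Fixing $s$ in (17) gives $\liminf_K\rho(\mathcal P_K)\ge1/\max_\theta\Psi(s,\theta)$. This proves the equalities in (9).

**Numerical bounds.** Write $s=a\sqrt2$. By (5) and elementary integration,

$$\Psi(s,1/2)=(1+s)^2\Bigl(1-4a+6a^2\log(1+1/a)-\frac{2a^2}{1+a}\Bigr). \tag{18}$$

| $a$ | $0.4$ | $0.45$ | $0.5$ | $8/11$ |
|---|---|---|---|---|
| $\eta=1/(1+s)$ | 0.63870 | 0.61110 | 0.58579 | 0.49297 |
| $\Psi(s,1/2)$ | 0.91701 | 0.91668 | 0.91677 | 0.92003 |

Table 1: Values of (18), rounded to five places.

As a function of $\eta$, expression (18) equals $\int_0^1(\eta+(1-\eta)/\sqrt{2u})^{-2}du$, which is convex. By Table 1 its minimum lies between the first and third columns. Extending the two adjacent chords through the second column shows that the minimum exceeds $0.9162$. Hence $\rho^*<1/0.9162<1.092$.

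For the other bound, put $Z=1/a$ and substitute $u=a^2z^2$ in (8). This gives $\partial_\theta\Psi(s,1/2)=4a^2(1+s)^2H(Z)$, where

$$H(Z)=\int_0^Z\Bigl(\frac{z^3}{z^2-1}-\frac{2z^4\log z}{(z^2-1)^2}\Bigr)dz.$$

The integrand equals

$$\frac d{dz}\Bigl(\frac{z^3\log z}{z^2-1}\Bigr)+\frac{z^2}{1+z}-3\log z-\frac{3\log z}{z^2-1}.$$

Using $\int_0^1(z^2-1)^{-1}\log z\,dz=\pi^2/8$, we get

$$H(Z)=\frac{Z^3\log Z}{Z^2-1}+\frac{Z^2}2+2Z+\log(1+Z)-3Z\log Z-\frac{3\pi^2}8-\frac32\int_0^{\log Z}\frac{t\,dt}{\sinh t}.$$

Take $Z=11/8$. The bounds $1-t^2/6\le t/\sinh t\le1-t^2/6+7t^4/360$ give $0<H(Z)<0.00013$. So $0<\partial_\theta\Psi(s,1/2)<0.0012$. By concavity in $\theta$ and Table 1,

$$\max_\theta\Psi(s,\theta)<0.92004+0.0006<0.9207.$$

Hence $\rho^*>1/0.9207>1.086$.

**Growing $K$.** Fix $m\ge1$ and let $S_N=\sum_{k\le N}k^r$. We use

$$N^{1+r}\le(1+r)S_N\le(N+1)^{1+r}.$$

First let $g=\lfloor K/(m+1)\rfloor$. For $j=1,\dots,m$, merge steps $jg+1,\dots,(j+1)g$ into one step of $ng$ points, and discard the other steps. If the original sampler obeys $\sigma^2k^{-r}$, the merged one obeys $\sigma^2(jg)^{-r}$. The oracle variance is multiplied by $S_K/(g^{1+r}S_m)$. Therefore

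$$R(\mathcal P_K,n,\delta)\le\Bigl(\frac{K+1}{gm}\Bigr)^2R(\mathcal P_m,ng,\delta).$$

Next let $g=\lceil K/m\rceil$. Take a sampler with $m$ steps of $ng$ points obeying $\sigma^2j^{-r}$. Its first $nK$ points form $K$ steps of $n$ points obeying $\sigma^2g^rk^{-r}$. The oracle variance is multiplied by $g^{1+r}S_m/S_K$. Therefore

$$R(\mathcal P_m,ng,\delta)\le\Bigl(\frac{g(m+1)}K\Bigr)^2R(\mathcal P_K,n,\delta).$$

In both cases $L/(ng)\to0$, and the squared factor tends to $(1+1/m)^2$. By Theorem 1, every limit point of $R(\mathcal P_K,n,\delta)$ is within that factor of $\rho(\mathcal P_m)$. Letting $m\to\infty$ completes the proof. $\square$

## References

Agrawal, S., Juneja, S. & Koolen, W. M. (2021), Regret minimization in heavy-tailed bandits, *in* 'Conference on Learning Theory'.

Birgé, L. (1983), 'Approximation dans les espaces métriques et théorie de l'estimation', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **65**, 181–237.

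Catoni, O. (2012), 'Challenging the empirical mean and empirical variance: a deviation study', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48**, 1148–1185.

Chernoff, H. (1952), 'A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations', *Annals of Mathematical Statistics* **23**, 493–507.

Compton, S. & Valiant, G. (2024), Near-optimal mean estimation with unknown, heteroskedastic variances, *in* 'ACM Symposium on Theory of Computing'.

Cornuet, J.-M., Marin, J.-M., Mira, A. & Robert, C. P. (2012), 'Adaptive multiple importance sampling', *Scandinavian Journal of Statistics* **39**, 798–812.

Delyon, B. & Portier, F. (2018), 'Asymptotic optimality of adaptive importance sampling', arXiv:1806.00989.

Devroye, L., Lattanzi, S., Lugosi, G. & Zhivotovskiy, N. (2023), 'On mean estimation for heteroscedastic random variables', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **59**(1).

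Devroye, L., Lerasle, M., Lugosi, G. & Oliveira, R. I. (2016), 'Sub-Gaussian mean estimators', *Annals of Statistics* **44**, 2695–2725.

Donoho, D. L. & Liu, R. C. (1991), 'Geometrizing rates of convergence, II', *Annals of Statistics* **19**, 633–667.

Douc, R., Guillin, A., Marin, J.-M. & Robert, C. P. (2007), 'Minimum variance importance sampling via population Monte Carlo', *ESAIM: Probability and Statistics* **11**, 427–447.

Han, Y., Shetty, A. & Shkrob, J. (2026), An empirical Bayes perspective on heteroskedastic mean estimation, *in* 'Conference on Learning Theory', PMLR 336, pp. 3076–3108.

Kitamura, Y. & Otsu, T. (2005), Minimax estimation and testing for moment condition models via large deviations. Manuscript, Yale University.

Lee, J. C. H. & Valiant, P. (2022), Optimal sub-Gaussian mean estimation in $\mathbb R$, *in* '62nd IEEE Symposium on Foundations of Computer Science', pp. 672–683.

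Lepage, G. P. (1978), 'A new algorithm for adaptive multidimensional integration', *Journal of Computational Physics* **27**, 192–203.

Lepski, O. V. (1990), 'On a problem of adaptive estimation in Gaussian white noise', *Theory of Probability and its Applications* **35**, 454–466.

Nishiyama, T. (2020), 'A tight lower bound for the Hellinger distance with given means and variances', arXiv preprint.

Nishiyama, T. (2021), 'Tight lower bounds for $\alpha$-divergences under moment constraints and relations between different $\alpha$', arXiv preprint.

Owen, A. B. (1988), 'Empirical likelihood ratio confidence intervals for a single functional', *Biometrika* **75**, 237–249.

Owen, A. B. & Zhou, Y. (1999), Adaptive importance sampling by mixtures of products of beta distributions, Technical report, Stanford University.

Owen, A. B. & Zhou, Y. (2020), 'The square root rule for adaptive importance sampling', *ACM Transactions on Modeling and Computer Simulation* **30**(2). arXiv:1901.02976.

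Puhalskii, A. & Spokoiny, V. (1998), 'On large-deviation efficiency in statistical inference', *Bernoulli* **4**, 203–272.

Tsao, M. & Wu, C. (2006), 'Empirical likelihood inference for a common mean in the presence of heteroscedasticity', *Canadian Journal of Statistics* **34**, 45–59.

Wang, H. & Ramdas, A. (2023), 'Catoni-style confidence sequences for heavy-tailed mean estimation', *Stochastic Processes and their Applications* **163**, 168–202.
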